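\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Time--Sample Trade-off in Sparse DAG\\ Structure Learning with Weak Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for learning a directed acyclic graph (DAG) usually assume that the nonzero weights stay away from zero. We determine what it costs to drop this assumption in linear Gaussian models with $d$ nodes, unit noise variances, bounded in-degree and bounded condition number. Given $n\gtrsim d\log d$ samples and a budget $1\le k\le d$, our algorithm runs in time $d^{O(k)}\poly(n)$. It returns an acyclic weight matrix whose excess least-squares risk is at most $\min\{d/\sqrt n,\ d^2/(nk)\}$, up to logarithmic factors. Under the randomized exponential time hypothesis, this rate is optimal up to logarithmic factors for all polynomial scalings of $n$ and $k$, already at in-degree two. In particular, for $n=d^a$ with $1<a<2$, the logarithm of the time needed to reach constant risk is $d^2/n$, up to logarithmic factors. The algorithm rests on the fact that a few corrections to a greedy search repair all of its large mistakes. It also produces a list of orderings, one of which orients all sufficiently strong edges correctly. We show, with no complexity assumption, that the logarithm of the length of this list is optimal up to logarithmic factors.
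\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional law for each node. Finding the best-scoring DAG is NP-hard \cite{chickering96}, and exact dynamic programming over $d$ nodes takes time of order $2^d$ \cite{koivisto}.

The linear model with equal noise variances is a well-known tractable case. Its DAG is identifiable \cite{peters} and minimizes the population least-squares score \cite{loh}. Two kinds of methods use this. Greedy methods order the nodes by their conditional variances \cite{ghoshal,chen}. NOTEARS \cite{zheng} minimizes the score under a smooth acyclicity constraint and then discards small weights. The analysis of the first kind, and the thresholding step of the second, rely on a gap between the true weights and zero.

Xu et al.\ \cite{xu} pointed out that common benchmarks build in this gap. They proposed NOTEARS with an adaptive Lasso penalty (NOTEARS-AL) for weights that may be arbitrarily small, with the aim of matching an oracle that knows the graph. Their theory concerns a local minimizer, for a fixed model as $n\to\infty$. A fixed model has a smallest weight, so this leaves a basic question open. \emph{Without a gap at zero, how close to the oracle can one get with $n$ samples and a given amount of computation?}

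We answer this question, up to logarithmic factors, for time budgets from polynomial to exponential. The setting is the Gaussian model with unit noise variances, bounded in-degree and bounded condition number, with $n\gtrsim d\log d$. Our contributions are the following.

\begin{enumerate}
\item We propose \emph{guarded greedy search}, which lists $d^{O(k)}$ orderings. With high probability, one of them reverses only edges whose squared weight is at most of order $(d/k)\sqrt{\log d/n}$ (Theorem~\ref{thm:list}).
\item From the list we compute a DAG whose excess least-squares risk is at most
\begin{equation}\label{eq:rho}
\rho(n,d,k)=\min\Big\{\frac{d}{\sqrt n},\ \frac{d^2}{nk}\Big\},
\end{equation}
up to a factor $O(\log d)$ (Theorem~\ref{thm:risk}). For example, $d^{3/2}$ samples give constant risk in time $\exp(O(\sqrt d\log^2 d))$.
\item We show that no method, however slow, gives a substantially better list (Theorem~\ref{thm:info}).
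\item We show that no estimator with acyclic output and running time $d^{O(k)}$ improves on \eqref{eq:rho} by more than logarithmic factors (Theorem~\ref{thm:time}). This assumes the randomized exponential time hypothesis, and covers all polynomial scalings of $n$ and $k$.
\end{enumerate}

Section~\ref{sec:related} gives the model and earlier results. Section~\ref{sec:method} describes the method and its guarantees, and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Related works}\label{sec:related}

We first fix the model and the loss, and then review what is known with and without a gap at zero.

\subsection{DAG with Linear Structure}

A matrix $W\in\mathbb R^{d\times d}$ has an edge $i\to j$ when $W_{ij}\ne0$, and $\pa(j)$ is the set of parents of $j$. For acyclic $W$, let $P_W$ be the law of the row vector $X$ given by
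\[
X=XW+\eps,\qquad \eps\sim\mathcal N(0,I_d).
\]
Its precision matrix is $\Theta_W=(I-W)(I-W)^\top$, and $\det\Theta_W=1$. We write $\Sigma=\Theta_W^{-1}$.

Fix an integer $q\ge2$ and a number $M>1$. Let $\mathcal W_d$ be the set of acyclic $W$ with in-degree at most $q$ for which the eigenvalues of $\Sigma$ lie in $[1/M,M]$. This is the class of \cite{gao} with unit noise variance and without the lower bound on the weights. We observe $n$ independent samples from $P_W$ for some $W\in\mathcal W_d$. Positive constants $c,C,C_0,C_1$ depend only on $q$ and $M$, and $c,C$ may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm.

The \emph{excess risk} of an acyclic matrix $V$ is
\begin{equation}\label{eq:risk}
R(V)=\mathbb E\|X-XV\|^2-d=\tr(\Sigma\Theta_V)-d=2\,\mathrm{KL}(P_W\|P_V).
\end{equation}
Up to a factor two, this is the excess of the population NOTEARS score, and also of the expected validation loss by which \cite{xu} tunes its penalty. It vanishes only at $V=W$. Least squares on the true graph has excess risk $O(d/n)$.

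An ordering $\pi$ of the nodes \emph{reverses} the edge $i\to j$ if it puts $j$ before $i$. Let $S_j$ be the set of nodes before $j$, and let $v_j=\Var(X_j\mid X_{S_j})\in[1/M,M]$. We have $\prod_jv_j=\det\Sigma=1$. Hence the smallest excess risk of a matrix whose edges all follow $\pi$ is
\begin{equation}\label{eq:order}
R(\pi)=\sum_j(v_j-1)=\sum_j(v_j-1-\log v_j).
\end{equation}
Every term of the last sum is nonnegative.

\subsection{Learning with and without a Gap at Zero}

With a fixed gap, the graph can be recovered in polynomial time from $O(\log d)$ samples \cite{chen,gao}. Later work removes the condition number from the bounds and reduces the computation \cite{dky,shin}. These guarantees become empty as the smallest weight tends to zero. Van de Geer and B\"uhlmann \cite{vdgb} analyze the global $\ell_0$-penalized likelihood estimator, again under conditions on the signal. Weak edges are treated in \cite{eigenmann} for equivalence classes, and in \cite{zhao} for confidence intervals on a fixed graph.

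On the computational side, large-sample and realizable versions of learning discrete networks are NP-hard \cite{chm,bcgm}. Gaps between statistical and efficient estimation have been derived from worst-case assumptions in sparse regression \cite{zwj} and in PAC learning \cite{blanc}. As in \cite{blanc}, our reduction simulates a limited sample without knowing a witness. A smooth trade-off between signal strength and subexponential time is known for sparse PCA, with low-degree evidence for its optimality \cite{ding}. We know of no earlier trade-off of this kind for DAG learning.

\section{The proposed method}\label{sec:method}

We describe the search over orderings in Section~\ref{sec:guards}, the fitting step in Section~\ref{sec:fit}, and the guarantees in Section~\ref{sec:guarantees}. The method takes $q$ and $M$ as known.

\subsection{Guarded Greedy Search}\label{sec:guards}

For nodes $j,l$ and a set $P\not\ni j$ with $|P|\le q$, define the partial covariance
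\[
\sigma(j,l\mid P)=\Sigma_{jl}-\Sigma_{jP}\Sigma_{PP}^{-1}\Sigma_{Pl}.
\]
Define $\hat\sigma$ in the same way from the sample second-moment matrix $\widehat\Sigma$. By Bernstein's inequality and a union bound, the entries of $\widehat\Sigma-\Sigma$ are $O(\sqrt{\log d/n})$ with probability at least $1-1/d$, provided $n\ge C\log d$. Each $\sigma(j,l\mid P)$ is a Lipschitz function of boundedly many entries near $\Sigma$. So for a suitable $C_0$, the event
\begin{equation}\label{eq:event}
|\hat\sigma(j,l\mid P)-\sigma(j,l\mid P)|\le\eta:=C_0\sqrt{\frac{\log d}{n}}\quad\text{for all }j,l,P
\end{equation}
has probability at least $1-1/d$.

The greedy rule of \cite{chen,gao,dky} appends a node once its residual variance, given nodes already placed, is close to one. Without a gap, it may place a node before a weak parent. That parent then looks more predictable than it should, and may in turn be placed before a slightly stronger parent. These small errors can add up until a strong edge is reversed. Our remedy is to stop this process at a few nodes.

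A \emph{guard} is a triple $(u,P,t)$, where $u$ is a node, $P\not\ni u$ has at most $q$ elements, and $0\le t<d$. It is a guess that $P=\pa(u)$, to be enforced from step $t$ on. When the set of placed nodes is $S$, the guard is \emph{active} if $|S|\ge t$ and $u\notin S$. Given a set of guards, a node $j\notin S$ is \emph{admissible} if
\begin{itemize}
\item[(a)] $\hat\sigma(j,j\mid P)\le1+\eta$ for some $P\subseteq S$ with $|P|\le q$;
\item[(b)] $P\subseteq S$ for every active guard $(j,P,t)$;
\item[(c)] $|\hat\sigma(u,j\mid P)|\le\eta$ for every active guard $(u,P,t)$ with $u\ne j$.
\end{itemize}
Thus a guarded node waits for its parents, and the nodes that it visibly affects wait for it.

The reason that few guards suffice is a conservation law. Rule (a) gives $\log v_j\le2\eta$ for every $j$, while $\sum_j\log v_j=0$. So the negative terms of this sum total at most $2d\eta$. Suppose a node is guarded once an error of size $\tau$ has reached it. It can no longer pass the error on, and it ends with $\log v_j\le-c\tau$. This can happen only $O(d\eta/\tau)$ times. We do not know where it happens, so we try all possibilities.

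\subsection{The Overall Learning Objective}\label{sec:fit}

In a slightly wrong ordering the regressions need not be sparse. The precision matrix is sparse in every ordering, so we estimate it first. We use the graphical Lasso \cite{rothman} with an eigenvalue constraint:
\begin{equation}\label{eq:glasso}
\min_{M^{-1}I\preceq\Omega\preceq MI}\ \tr(\widehat\Sigma\Omega)-\log\det\Omega+\eta\sum_{i,j}|\Omega_{ij}|.
\end{equation}
Let $\widehat\Theta$ be a feasible point within $\eta^2$ of the optimal value. The program is convex, and such a point can be found in polynomial time. We then minimize the least-squares score $\tr(\widehat\Theta^{-1}\Theta_V)$ over the listed orderings. For each ordering this is one Cholesky factorization.

\begin{algorithm}[h]
\caption{Guarded greedy search with budget $k$.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1.} For each set of at most $k$ guards, start from $S=\emptyset$ and repeatedly append the admissible node of smallest index. Abandon the run if nodes remain and none is admissible. Let $\mathcal L_k$ be the list of completed orderings.
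\STATE \textbf{Step 2.} Compute $\widehat\Theta$ from \eqref{eq:glasso}.
\STATE \textbf{Step 3.} Return a minimizer $\widehat W$ of $\tr(\widehat\Theta^{-1}\Theta_V)$ among the matrices $V$ whose edges follow some ordering in $\mathcal L_k$. If the list is empty, return $0$.
\end{algorithmic}
\end{algorithm}

There are at most $d^{q+2}$ guards. Hence $|\mathcal L_k|\le d^{(q+3)k}$, and the running time is $d^{(q+3)k}\poly(n,d)$. The output is exactly acyclic, but it need not be sparse.

\subsection{Finite-Sample Properties}\label{sec:guarantees}

\begin{theorem}[Strong edges]\label{thm:list}
Let $n\ge C_1d\log d$, $1\le k\le d$ and $W\in\mathcal W_d$. With probability at least $1-1/d$, the list $\mathcal L_k$ contains an ordering in which every reversed edge $i\to j$ satisfies
\[
W_{ij}^2\le C\,\frac dk\sqrt{\frac{\log d}{n}}.
\]
\end{theorem}

\begin{theorem}[Risk]\label{thm:risk}
Under the same conditions, with probability at least $1-1/d$,
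\[
R(\widehat W)\le C\min\Big\{d\sqrt{\frac{\log d}{n}},\ \frac{d^2\log d}{nk}\Big\}.
\]
\end{theorem}

Ignoring logarithms, the bound stays at $d/\sqrt n$ while $k\le d/\sqrt n$. It then falls in proportion to $1/k$, and reaches the oracle rate $d/n$ at $k=d$.

\section{Lower bounds}\label{sec:lower}

We now show that both theorems are sharp up to logarithmic factors. All hard instances have in-degree at most two.

\subsection{Statistical Limits}

\begin{theorem}[Any method]\label{thm:info}
Let $d\ge C$ and $n\ge d$.
\begin{itemize}
\item[(i)] Let $1\le k\le cd/\log d$. For every procedure that outputs at most $2^k$ orderings, there is $W\in\mathcal W_d$ such that, with probability at least $1/2$, each of these orderings reverses an edge with
\[
W_{ij}^2\ge c\min\Big\{1,\ \frac{d}{k\sqrt n\log d}\Big\}.
\]
\item[(ii)] For every estimator with acyclic output, there is $W\in\mathcal W_d$ such that $R(\widehat W)\ge cd\log d/n$ with probability at least $1/2$.
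\end{itemize}
\end{theorem}

Take $n=\lceil d^a\rceil$ with $1<a<2$, and call an edge strong if its magnitude exceeds a fixed small constant. By Theorems~\ref{thm:list} and~\ref{thm:info}(i), the data leave about $d/\sqrt n$ bits of the orientation of the strong edges undetermined in the worst case. Weak edges therefore affect even the edges that a threshold would keep. Part (ii) shows that Theorem~\ref{thm:risk} with $k=d$ gives the minimax rate.

\subsection{Computational Limits}

The \emph{randomized exponential time hypothesis} (rETH) \cite{ipz,dell} implies, through the sparsification lemma \cite{ipz}, that no bounded-error randomized algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$. In this subsection an estimator is a randomized algorithm that receives the data rounded to polynomially many bits. It may return any acyclic matrix.

\begin{theorem}[Bounded time]\label{thm:time}
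Assume rETH. There is an absolute integer constant $c_*$ with the following property. Let $n=n(d)\ge d$ and $1\le k=k(d)\le d$ each be of the form $\lceil d^{a}(\log d)^{a'}\rceil$, with its own rational exponents. For every estimator with running time $d^{O(k)}$, there are infinitely many $d$ and matrices $W\in\mathcal W_d$ such that
\[
\mathbb P\Big(R(\widehat W)>\frac{\rho(n,d,k)}{(\log d)^{c_*}}\Big)>\frac13 .
\]
\end{theorem}

\begin{corollary}[Time needed for constant risk]\label{cor}
Fix $\delta>0$ and a rational $a\in(1,2)$, and let $n=\lceil d^a\rceil$. Consider the task of achieving $R(\widehat W)\le\delta$ with probability at least $2/3$, for all large $d$ and all $W\in\mathcal W_d$. It can be done in time $\exp(O((d^2/n)\log^2d))$. Under rETH it cannot be done in time $\exp(O((d^2/n)/(\log d)^{c_*}))$.
\end{corollary}

To obtain the corollary, take $k=\lceil Cd^2\log d/(n\delta)\rceil$ in Theorem~\ref{thm:risk} and $k=\lceil d^{2-a}/(\log d)^{c_*+1}\rceil$ in Theorem~\ref{thm:time}.

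Theorem~\ref{thm:time} applies to NOTEARS and NOTEARS-AL with any penalty, optimizer and tuning rule, provided the final output is acyclic. For $n=\lceil d^a\rceil$ with any rational $a>1$, it rules out coming within logarithmic factors of the oracle risk, uniformly over $\mathcal W_d$, in time $\exp(d^{b})$ with $b<1$.

\section{Conclusion}\label{sec:conclusion}

For sparse, well-conditioned Gaussian DAGs with unit noise variances and no gap at zero, samples and computation can be exchanged at a definite rate. Between the plateau $d/\sqrt n$ and the oracle rate $d/n$, and up to logarithmic factors,
\[
(\text{excess risk})\times(\text{sample size})\times\log(\text{time})\approx d^2 .
\]
Guarded greedy search attains this relation, and under rETH no estimator with acyclic output does better. These are worst-case results, and we report no experiments. The exact logarithmic factors, the range $n<d$, and the best rate for outputs that must themselves be sparse remain open.

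\section{Proof of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:list}}

The theorem follows from part (i) of the next lemma with $\tau=2Md\eta/k$.

\begin{lemma}\label{lem:guards}
Let $n\ge C_1d\log d$ and $\tau\ge\eta$, and suppose that \eqref{eq:event} holds. There is a set of at most $2Md\eta/\tau$ guards whose run produces an ordering $\pi$ such that
\begin{itemize}
\item[(i)] $\beta_j:=\sum_{i\notin S_j}W_{ij}^2\le C\tau$ for every $j$;
\item[(ii)] $R(\pi)\le Cd\eta\min\{1,\tau\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T=(I-W)^{-1}$. Then $X=\eps T$, both $\|T\|^2$ and $\|I-W\|^2$ are at most $M$, and
\[
T_{ul}=\Cov(\eps_u,X_l)=\sigma(u,l\mid\pa(u)).
\]
View random variables as vectors in $L^2$, and let $\Pi_S$ be the projection onto the span of $X_S$. For $u\notin S$ put
\[
\lambda_u(S)=\sum_{l\in S}T_{ul}^2,\qquad
\alpha_u(S)=\|\Pi_S\eps_u\|^2=T_{uS}\Sigma_{SS}^{-1}T_{uS}^\top .
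\]
Then $\lambda_u/M\le\alpha_u\le M\lambda_u$, and both quantities increase with $S$.

\emph{Step 1: choosing the guards.} Run the search, starting with no guards. Before each selection, add the guard $(u,\pa(u),|S|)$ for every unplaced, unguarded $u$ with $\lambda_u(S)\ge\tau$. A guard has no effect before its starting step. So this is also the run obtained by supplying the final set of guards in advance.

The run is never abandoned. Indeed, let $j$ be the first unplaced node in a true topological order. Then $\pa(j)\subseteq S$, which gives (a) and (b). Also $T_{uj}=0$ for every other unplaced $u$, which gives (c).

\emph{Step 2: counting the guards.} By (a) and \eqref{eq:event}, $v_j\le1+2\eta$ for every $j$. Since $\sum_j\log v_j=0$,
\begin{equation}\label{eq:budget}
\sum_j(\log v_j)_-=\sum_j(\log v_j)_+\le2d\eta .
\end{equation}
If $j$ is guarded, then $\pa(j)\subseteq S_j$ by (b). Hence $v_j=1-\alpha_j(S_j)\le1-\tau/M$, and $\log v_j\le-\tau/M$. By \eqref{eq:budget}, there are at most $2Md\eta/\tau$ guards.

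\emph{Step 3: part (i).} Fix $j$, and write $\Pi=\Pi_{S_j}$, $\alpha=\alpha_j(S_j)$ and $U=\sum_{i\notin S_j}W_{ij}X_i$. Then $v_j=\|(I-\Pi)(\eps_j+U)\|^2$. The eigenvalue bounds give $\|(I-\Pi)U\|^2\ge\beta_j/M$ and $\|U\|^2\le M\beta_j$. Since $\eps_j$ is orthogonal to $U$, we have $\langle(I-\Pi)\eps_j,(I-\Pi)U\rangle=-\langle\Pi\eps_j,U\rangle$. Therefore
\begin{equation}\label{eq:vlower}
v_j\ge1-\alpha+\frac{\beta_j}{M}-2\sqrt{\alpha M\beta_j}
\ge1+\frac{\beta_j}{2M}-(1+2M^2)\alpha .
\end{equation}
If $j$ is guarded, then $\beta_j=0$. Otherwise $\alpha\le M\tau$, and \eqref{eq:vlower} together with $v_j\le1+2\tau$ gives $\beta_j\le C\tau$.

\emph{Step 4: the edges that cross a prefix backwards.} We already have $R(\pi)=\sum_j(v_j-1)\le2d\eta$. So for part (ii) we may assume that $\tau$ is below a small constant. Fix a prefix $S$ of $\pi$, let $O$ be its complement, and put $E=W_{OS}$. We claim that $E=E'+E''$, where both matrices are supported on true edges and
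\begin{equation}\label{eq:split}
\|E'\|^2\le C\tau,\qquad \max_{u,l}|E''_{ul}|\le C\eta .
\end{equation}

Consider first the row of $T_{OS}$ indexed by $u$. If $\lambda_u(S)<\tau$, its squared norm is below $\tau$. Otherwise let $l\in S$ be the node whose placement first made $\lambda_u\ge\tau$. From $T=I+TW$ we get $T_{ul}=\sum_iT_{ui}W_{il}$. Split this sum according to whether $i\in S_l$. By the Cauchy--Schwarz inequality and part (i),
\[
|T_{ul}|\le\sqrt{M\lambda_u(S_l)}+\sqrt{M\beta_l}\le C\sqrt\tau .
\]
Each node $l'\in S$ placed after $l$ has $|T_{ul'}|\le2\eta$, by (c). Thus $T_{OS}$ is the sum of a matrix with squared row norms at most $C\tau$ and a matrix with entries at most $2\eta$ in magnitude.

The $(O,S)$ block of $T(I-W)=I$ reads $T_{OO}E=T_{OS}(I-W_{SS})$. The last factor has norm at most $\sqrt M$ and at most $q+1$ nonzero entries per column. Hence
\[
T_{OO}E=G'+G'',
\]
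where $G'$ has squared row norms at most $C\tau$, and $G''$ has entries at most $C\eta$ in magnitude.

Column $l$ of $E$ is supported on $Q=\pa(l)\cap O$, so $T_{QQ}E_{Ql}=G'_{Ql}+G''_{Ql}$. Define $E'_{Ql}=T_{QQ}^{-1}G'_{Ql}$ and $E''_{Ql}=T_{QQ}^{-1}G''_{Ql}$, with zeros elsewhere. In a true topological order, $T_{QQ}$ is unit triangular. It has size at most $q$ and entries at most $\sqrt M$ in magnitude. Its inverse is therefore bounded, which gives the bound on $E''$.

For $E'$, expand $T_{QQ}^{-1}=\sum_{r<q}(I-T_{QQ})^r$. This writes $E'_{ul}$ as a sum of at most $2^q$ terms $\pm T_{u_0u_1}\cdots T_{u_{r-1}u_r}G'_{u_rl}$, one for each increasing chain $u=u_0,\dots,u_r$ in $Q$. With $\circ$ denoting the entrywise product, the Cauchy--Schwarz inequality gives
\[
(E'_{ul})^2\le2^q\sum_{r<q}\big[(T\circ T)^r(G'\circ G')\big]_{ul},
\]
where $G'$ is padded with zero rows. The row sums of $T\circ T$ are at most $M$. Summing over $l$ yields $\sum_l(E'_{ul})^2\le C\tau$. Each column of $E'$ has at most $q$ nonzero entries, so for any row vector $y$,
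\[
\|yE'\|^2\le q\sum_uy_u^2\sum_l(E'_{ul})^2\le C\tau\|y\|^2 .
\]
This proves \eqref{eq:split}.

\emph{Step 5: part (ii).} By \eqref{eq:split}, $\|E\|^2\le C(\tau+d\eta^2)$. This is at most $1/(4M)$ when $\tau$ is small and $C_1$ is large. The coordinates of
\[
Y=X_S(I-W_{SS})=\eps_S+X_OE
\]
span the same space as $X_S$. For every column vector $z$ we have $\|Yz\|\ge\|z\|-\sqrt M\|E\|\|z\|\ge\|z\|/2$. For $j\in O$ we have $\Cov(\eps_j,Y)=T_{jO}E$. Hence
\[
\alpha_j(S)\le4\|T_{jO}E\|^2\le C\tau+C\eta^2\omega_j,
\qquad\text{where }\ \omega_j=\sum_{l=1}^d\sum_{i\in\pa(l)}T_{ji}^2 .
\]
The numbers $\omega_j$ do not depend on $S$, and $\sum_j\omega_j\le qMd$.

Take $S=S_j$. By \eqref{eq:vlower} and $v_j\le1+2\eta$, we get $|v_j-1|\le C(\tau+\eta^2\omega_j)$. Now use $v-1-\log v\le(v-1)\log v$, the bound $|\log v_j|\le\log M$, and \eqref{eq:budget}:
\[
R(\pi)\le C\sum_j(\tau+\eta^2\omega_j)|\log v_j|\le Cd\eta\tau+Cd\eta^2\le Cd\eta\tau. \qedhere
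\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

Assume \eqref{eq:event}, and write $\Theta=\Theta_W$ and $\Delta=\widehat\Theta-\Theta$. We first bound $\Delta$ by the standard argument of \cite{rothman}. The support $J$ of $\Theta$ has at most $(q+1)^2d$ entries. The smooth part of \eqref{eq:glasso} is $M^{-2}$-strongly convex on the feasible set. Its gradient at $\Theta$ is $\widehat\Sigma-\Sigma$, whose entries are at most $\eta$ in magnitude. With $\|\cdot\|_1$ the entrywise norm,
\[
\frac{\|\Delta\|_F^2}{2M^2}
\le\eta\big(\|\Delta\|_1+\|\Theta\|_1-\|\widehat\Theta\|_1\big)+\eta^2
\le2\eta\|\Delta_J\|_1+\eta^2
\le2\eta(q+1)\sqrt d\,\|\Delta\|_F+\eta^2 .
\]
Hence $\|\Delta\|_F^2\le Cd\eta^2$.

Let $\mathcal D(\Omega,\Omega')=\tr(\Omega^{-1}\Omega')-\log\det(\Omega^{-1}\Omega')-d$. For matrices with spectra in $[M^{-2},M^2]$, this is within constant factors of $\|\Omega-\Omega'\|_F^2$.

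Suppose $\Omega$ has spectrum in $[1/M,M]$, and $V$ is its regression matrix in some ordering. Then $\Omega=(I-V)D^{-1}(I-V)^\top$, where $D$ is diagonal with entries in $[1/M,M]$. So $\Theta_V$ has spectrum in $[M^{-2},M^2]$. This applies to $\widehat W$, with $\Omega=\widehat\Theta$. It also applies to the population regression matrix $V^\circ$ in the ordering $\pi\in\mathcal L_k$ given by Lemma~\ref{lem:guards} with $\tau=2Md\eta/k$.

Since $\det\Theta_V=1$ for acyclic $V$, Step~3 of Algorithm~\ref{alg} minimizes $\mathcal D(\widehat\Theta,\Theta_V)$. Thus $\|\widehat\Theta-\Theta_{\widehat W}\|_F\le C\|\widehat\Theta-\Theta_{V^\circ}\|_F$. Also $R(V)=\mathcal D(\Theta,\Theta_V)$ and $R(V^\circ)=R(\pi)$. The triangle inequality now gives
\[
R(\widehat W)\le C\big(\|\Delta\|_F^2+R(\pi)\big)\le Cd\eta^2+C\min\{d\eta,\ d^2\eta^2/k\}.
\]
The first term is dominated by the second, because $\eta\le1$ and $k\le d$. \qed

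\subsection{A Hidden Switch}

The lower bounds use a DAG with a path of strong edges whose direction the data do not reveal. The weights grow gradually towards this path. The evidence from each increment is hidden in the parity of a sequence of crossings, a device reminiscent of \cite{cfi}. The analysis is a form of moment matching \cite{lns}.

Let $d$ be large and $n\ge d$. Set $\theta=n^{-1/4}/4$ and $L=\lceil4\log d\rceil$. Let $m\ge1$ be an integer with $m\theta^2\le\bar w^2$, where $\bar w\le1/20$ is a sufficiently small constant depending on $M$. Put $\kappa=\sum_{e=0}^{2L}\theta^{2e}$, and define nonnegative weights by
\begin{equation}\label{eq:weights}
w_0=0,\qquad \kappa w_i^2=w_{i-1}^2+\theta^2\quad(1\le i<m),\qquad w^2=w_{m-1}^2+\theta^2 .
\end{equation}
Then $\theta,w_i\le w$ and $w^2=\theta^2\sum_{e<m}\kappa^{-e}$. Since $\kappa^{-e}\ge1-e\theta^2$, we have $m\theta^2/2\le w^2\le m\theta^2$.

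A \emph{switch} has a state $h\in\{\pm1\}$ and bits $b_{i,t}\in\{\pm1\}$, for $1\le i\le m$ and $1\le t\le L$. They satisfy $\prod_tb_{i,t}=h$ for each $i$. Its weight matrix $B$ has three kinds of edges.

\begin{enumerate}
\item \emph{Blocks.} Block $i$ has nodes $y_{t,\sigma}$ for $0\le t\le L$ and $z_{t,\sigma,\sigma'}$ for $1\le t\le L$, where $\sigma,\sigma'\in\{\pm1\}$. We write $r_{i,\sigma}$ for its node $y_{L,\sigma}$. Each $z_{t,\sigma,\sigma'}$ is joined to $y_{t-1,\sigma}$ and $y_{t,\sigma'}$ with weight $\theta$. It is \emph{open} if $\sigma\sigma'=b_{i,t}$, and \emph{closed} otherwise. Both edges of a closed node point into it. The edges of the open nodes form two disjoint paths of length $2L$. The \emph{incoming} path is directed from $y_{0,+}$ to $r_{i,h}$. The \emph{outgoing} path is directed from $r_{i,-h}$ to $y_{0,-}$.
\item \emph{Spine.} A path with a bounded number of new \emph{central} nodes joins $r_{m,+}$, on the left, to $r_{m,-}$, on the right. Its edges have weight $w$. The nodes $r_{i,\sigma}$ and $r_{i+1,\sigma}$ are joined with weight $w_i$. These edges are directed as
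\[
r_{1,h}\to\cdots\to r_{m,h}\to(\text{central nodes})\to r_{m,-h}\to\cdots\to r_{1,-h}.
\]
\item \emph{Compensating edges.} For $i\ge2$ and $1\le e\le2L$, the node $e$ steps before $r_{i,h}$ on its incoming path receives an edge from $r_{i-1,h}$ of weight $w_{i-1}\theta^e$.
\end{enumerate}

A topological order lists the incoming paths for $i=1,\dots,m$, then the central nodes, then the outgoing paths for $i=m,\dots,1$, and finally the closed nodes. All in-degrees are at most two. The column sums of $B$ are at most $2w$ and its row sums are at most $3w$, so $\|B\|\le3w$.

\begin{lemma}\label{lem:affine}
We have $\Theta_B=\Omega_0+\sum_{i,t}b_{i,t}F_{i,t}$, where $\Omega_0$ and the $F_{i,t}$ depend on neither the state nor the bits. The $F_{i,t}$ are symmetric, have disjoint supports, and satisfy $\|F_{i,t}\|_F^2=3\theta^4$. Any combination of them with coefficients in $[-1,1]$ has norm at most $2\theta^2$.
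\end{lemma}

\begin{proof}
Write $\Theta_B=I-B-B^\top+BB^\top$. A diagonal entry of $BB^\top$ is the sum of the squared outgoing weights of a node. This sum is $2\theta^2$ at $y_{0,+}$, $\theta^2$ at $y_{0,-}$, $3\theta^2$ at $y_{t,\sigma}$ for $0<t<L$, and $w^2$ at central nodes. At $r_{i,-h}$ it is $2\theta^2+w_{i-1}^2$. At $r_{i,h}$ it is $\theta^2+\kappa w_i^2$ for $i<m$, and $\theta^2+w^2$ for $i=m$. By \eqref{eq:weights}, the values at $r_{i,h}$ and $r_{i,-h}$ agree. So the only diagonal entries that vary are at the $z$ nodes, where the sum is $\theta^2$ if the node is open and $0$ if it is closed.

Off the diagonal, the block and spine edges contribute a fixed matrix to $B+B^\top$. The entries of $BB^\top$ come from pairs of parents. For $i\ge2$ and $0\le e<2L$, the parents of the node $e$ steps before $r_{i,h}$ contribute $w_{i-1}\theta^{e+1}$. This cancels exactly the compensating edge between these two parents. The remaining pairs are the parents of closed nodes, and each contributes $\theta^2$.

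The indicator that $z=z_{t,\sigma,\sigma'}$ is open equals $(1+\sigma\sigma'b_{i,t})/2$. So $F_{i,t}$ has the entry $\sigma\sigma'\theta^2/2$ at $(z,z)$, and the entry $-\sigma\sigma'\theta^2/2$ at $(y_{t-1,\sigma},y_{t,\sigma'})$ and its transpose. These are twelve entries of magnitude $\theta^2/2$. Over all $i$ and $t$, a row contains at most four such entries.
\end{proof}

\begin{lemma}\label{lem:hide}
Take disjoint switches on at most $d$ nodes in total, with any fixed states. Draw the bits uniformly subject to the parity constraints, and then draw $n$ samples. The law of the data is within total variation distance $1/d$ of a law $\mathbb Q$ that does not depend on the states. Under $\mathbb Q$ all bits are independent and uniform, and the samples are Gaussian with the precision matrix given by the formula of Lemma~\ref{lem:affine}.
\end{lemma}

\begin{proof}
For any coefficients in $[-1,1]$, that formula gives a matrix with eigenvalues at least $(1-3w)^2-4\theta^2\ge1/2$. We remove the parity constraints one block at a time, conditioning on the bits of all other blocks.

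Let $b\in\{\pm1\}^L$ be the bits of the current block $i$. Let $\Omega$ be the precision matrix with these bits set to zero, and put $H_b=\Omega^{-1/2}(\sum_tb_tF_{i,t})\Omega^{-1/2}$. Then $\|H_b\|\le4\theta^2\le1/4$ and $\|H_b\|_F^2\le12L\theta^4$. After a fixed linear change of variables, the precision matrix is $I+H_b$.

For complex $\zeta$ with $|\zeta|<4$, let $p_{\zeta,b}$ be the analytic continuation of the density of $n$ Gaussian samples with precision $I+\zeta H_b$. For $|\zeta|=2$, with $\mu$ ranging over the eigenvalues of $H_b$,
\[
\int|p_{\zeta,b}|
=\prod_\mu\Big(1+\frac{(\mu\operatorname{Im}\zeta)^2}{(1+\mu\operatorname{Re}\zeta)^2}\Big)^{n/4}
\le\exp\big(4n\|H_b\|_F^2\big)\le e^{3L/16}.
\]
Let $g_\zeta=\mathbb E_b[b_1\cdots b_L\,p_{\zeta,b}]$, for uniform $b$. The coefficient of $\zeta^s$ in $p_{\zeta,b}$ is a polynomial of degree at most $s$ in $b$. Hence the coefficients of $g_\zeta$ vanish for $s<L$. Cauchy's formula on $|\zeta|=2$ bounds the others, and gives
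\[
\int|g_1|\le\sum_{s\ge L}2^{-s}e^{3L/16}\le2e^{-L/2}\le2d^{-2}.
\]
Imposing the parity $h$ changes the mixture density by exactly $hg_1$. So each block costs at most $d^{-2}$ in total variation, and there are at most $d$ blocks.
\end{proof}

To place up to $K\le d/(7L)$ switches on $d$ nodes, take
\[
m=\big\lfloor\min\{d/(7KL),\ \bar w^2/\theta^2\}\big\rfloor\ge1 .
\]
Each switch has $m(6L+2)+O(1)\le7mL$ nodes, and we pad with isolated nodes. With this choice,
\begin{equation}\label{eq:w}
c\min\Big\{1,\ \frac{d}{K\sqrt n\log d}\Big\}\le w^2\le\bar w^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:info}}

(i) Use $K=k+2$ switches with independent uniform states. For small $\bar w$, every resulting matrix lies in $\mathcal W_d$. A given ordering respects all central edges for at most one vector of states. Under $\mathbb Q$ the list is independent of the states. By Lemma~\ref{lem:hide}, the probability that some listed ordering respects all central edges is at most $2^{k-K}+1/d\le1/2$. The same bound then holds for some fixed states and bits, and \eqref{eq:w} completes the proof.

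(ii) This is a standard application of Fano's inequality. Let $p=\lfloor d/2\rfloor$ and $\nu^2=c\log d/n$. For a $p\times p$ permutation matrix $Z$, join the first $p$ nodes to the next $p$ nodes by the weight block $\nu Z$. These models lie in $\mathcal W_d$. Greedy packing gives at least $\lceil p/2\rceil!$ permutations that differ pairwise in at least $p/2$ places.

Take two of them, with risks $R_1,R_2$. Let $\bar\Sigma$ be the average of their covariance matrices, and put $D=(Z_1-Z_2)/2$. For every acyclic $V$, the inequality $x-1\ge\log x$ and a Schur complement give
\[
R_1(V)+R_2(V)=2\big(\tr(\bar\Sigma\Theta_V)-d\big)\ge2\log\det\bar\Sigma=2\log\det(I+\nu^2D^\top D)\ge\nu^2p/4 .
\]
So $V$ has risk below $\nu^2p/8$ for at most one model in the packing. The pairwise divergences for $n$ samples are at most $n\nu^2p=cp\log d$, while the logarithm of the size of the packing is of order $p\log d$. For small $c$, Fano's inequality gives error probability at least $1/2$. \qed

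\subsection{Proof of Theorem \ref{thm:time}}

We use the nearly linear PCP theorem \cite{dinur}, followed by the reduction to bounded occurrence \cite{py}. Together they give absolute constants $\gamma>0$ and $c_0\in\mathbb N$, and a polynomial-time map with the following properties. For large $s$, it takes a 3-CNF formula with $s$ clauses to a formula $\varphi$ with $N$ clauses, where $s\le N\le s(\log s)^{c_0}$. Each clause of $\varphi$ has three literal occurrences, and each variable has a bounded number of occurrences. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\gamma N$ clauses of $\varphi$.

\emph{Step 1: the network.} Suppose $5N\le d/(7L)$, and take $K=5N$ in \eqref{eq:w}. We use one switch for each variable and two for each clause. Some central nodes are \emph{ports}, each of which is an \emph{entry} or an \emph{exit}. An ordinary central node is placed before, between and after the ports. From left to right, the ports are as follows.
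\begin{itemize}
\item A variable switch has one exit for each positive occurrence, then one entry for each occurrence, then one exit for each negative occurrence.
\item The first switch of a clause has an entry, an exit and an entry.
\item The second switch of a clause has an entry, three exits and an entry.
\end{itemize}
For each clause we add \emph{links} of weight $2w$, directed from exits to entries. The exits of its first two occurrences go to the two entries of its first switch. The exit of that switch, and the exit of the third occurrence, go to the two entries of its second switch. The three exits of the second switch go to the entries of the three occurrences. Every port has exactly one link.

Let $A$ be the matrix of the links, and $B$ the block-diagonal matrix of the switches. Define $W$ by
\[
I-W=(I-A)(I-B),\qquad\text{that is,}\qquad W=A+B-AB .
\]

\emph{Step 2: satisfiable formulas give models in $\mathcal W_d$.} Fix a satisfying assignment. Direct a variable switch from left to right exactly when the variable is true. Then no entry lies upstream of the exit of a true occurrence. In each clause choose a true occurrence. Direct the clause switches so that the upstream entry of the second switch is fed by this occurrence, either directly or through the upstream entry of the first switch.

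We claim that $A+B$ is acyclic. Each switch is acyclic, so a cycle must use links, and it can cross a switch only from an entry to an exit further downstream. By the pattern of the links, it must leave the second switch of some clause. Following the cycle backwards from there, we reach the exit of the chosen true occurrence. No entry lies upstream of this exit, which is a contradiction.

The edges of $AB$ are two-step paths in $A+B$, so $W$ is acyclic too. They go from an exit to the ordinary node that follows the linked entry. Entries, and the nodes that follow them, thus have two parents, and the other in-degrees are unchanged. Also $\|W\|\le6w$. So for small $\bar w$ we have $W\in\mathcal W_d$, for all bits that satisfy the parity constraints.

If $Y\sim P_B$, then $Y(I-A)^{-1}\sim P_W$, and $A$ does not depend on the assignment. Draw data from $\mathbb Q$ and multiply each sample by $(I-A)^{-1}$. By Lemma~\ref{lem:hide}, the result is within total variation distance $1/d$ of a mixture of laws $P_W^{\otimes n}$ with $W$ as above. The covariance matrices involved are explicit and well conditioned. So the rounded data can be generated from $\varphi$ alone in time $\poly(n,d)$, with a further error of at most $1/d$.

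\emph{Step 3: small risk gives a good assignment.} Given an acyclic $V$, take a topological order $\pi$ of $V$. Declare a variable true if the leftmost central node of its switch precedes the rightmost one. We claim that, for every $W$ from Step~2, this assignment violates at most $CR(V)/w^4$ clauses.

Let $j$ be a node, $O$ the set of nodes after it, and $\Theta=\Theta_W$. Then
\[
1/v_j=\Theta_{jj}-\Theta_{jO}\Theta_{OO}^{-1}\Theta_{Oj}.
\]
Here $\Theta_{jj}=1+\sum_lW_{jl}^2$ and $\|\Theta_{OO}^{-1}-I\|=O(w)$. The vector $\Theta_{jO}$ differs from $-(W+W^\top)_{jO}$ by $O(w^2)$ in norm. Since $W_{jl}W_{lj}=0$, it follows that
\[
\frac1{v_j}-1=\sum_{l\text{ before }j}W_{jl}^2-\sum_{l\text{ after }j}W_{lj}^2+O(w^3),
\]
with an absolute implied constant.

Now let $j$ be central. The edges of $AB$ contribute $O(w^4)$, so
\[
\frac1{v_j}-1=w^2(I_1-I_2\pm4I_3)+O(w^3).
\]
Here $I_1$, $I_2$ and $I_3$ indicate that $\pi$ reverses the outgoing spine edge, the incoming spine edge and the link of $j$, respectively. We set $I_3=0$ if $j$ is not a port. Call $j$ \emph{good} if the integer in parentheses is zero. Any other central node contributes at least $cw^4$ to \eqref{eq:order}. Since $R(\pi)\le R(V)$, at most $CR(V)/w^4$ central nodes are not good.

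At a good node, $I_3=0$ and $I_1=I_2$. So its link is respected, and it lies between its two spine neighbours in $\pi$. Consider a clause for which all central nodes of its two switches and of its variable switches are good. Then $\pi$ is monotone along each of these central paths. In each clause switch, one of the two entries precedes all the exits. Following the links backwards, we find an occurrence whose exit precedes all three exits of the second switch. One of these three is linked to the entry of the same occurrence. So the exit of this occurrence precedes its entry, which means that its literal is true.

Each switch is involved in boundedly many clauses, and the claim follows. By \eqref{eq:w}, the assignment violates fewer than $\gamma N$ clauses whenever
\begin{equation}\label{eq:threshold}
R(V)\le c\min\Big\{N,\ \frac{d^2}{nN\log^2d}\Big\}.
\end{equation}

\emph{Step 4: the parameters.} Let $c_*=c_0+5$. Suppose that $k\ge d/(\log d)^{c_0+4}$ for infinitely many $d$. For these $d$ we have $\rho/(\log d)^{c_*}\le d/n$, and the theorem follows from Theorem~\ref{thm:info}(ii).

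Otherwise put
\[
N^*(d)=\max\big\{k(\log d)^{c_0+2},\ d/\sqrt n\big\}.
\]
Then $N^*(d)\to\infty$. For large $d$ we also have $N^*(d)\le d/\log^2d$ and $N^*(d)\le3N^*(d-1)$. Given $\varphi$, let $d$ be the least integer with $N^*(d)\ge N$. For large $s$ we get $N^*/3\le N\le N^*$, and $5N\le d/(7L)$. Since $N^*\ge d/\sqrt n$, the right side of \eqref{eq:threshold} is at least
\[
\frac{cd^2}{nN^*\log^2d}\ge\frac{c\rho}{(\log d)^{c_0+4}}\ge\frac{\rho}{(\log d)^{c_*}} .
\]

Suppose that an estimator with running time $d^{O(k)}$ has risk at most $\rho/(\log d)^{c_*}$ with probability at least $2/3$, for all large $d$ and all $W\in\mathcal W_d$. Generate data as in Step~2, run the estimator within its time limit, and form the assignment of Step~3. Accept if this assignment violates fewer than $\gamma N$ clauses. An unsatisfiable input is never accepted. A satisfiable input is accepted with probability at least $2/3-2/d$.

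Since $d\ge N\ge s$, the total running time is
\[
d^{O(k)}=\exp\big(O(N/(\log d)^{c_0+1})\big)=\exp\big(O(s/\log s)\big).
\]
This contradicts rETH. \qed

\end{document}
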